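\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\AuD}{\overline{\Delta}}

\begin{document}

\title{Minimum Age upon Decisions without Feedback:\\
Periodic Decision Patterns and Log-Concave\\ Service Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends updates at a prescribed rate through a stable first-come-first-served (FCFS) queue and receives no feedback. A monitor uses the updates at exogenous decision epochs. Dong \emph{et al.} evaluated the age upon decisions (AuD) of this system under particular schedules. We minimize it over all feedback-free schedules with the prescribed rate, random or deterministic. The service times are i.i.d., with finite variance and a continuous log-concave distribution function. The mean measure of the decisions is periodic, which covers both periodic and Poisson decisions. We prove that
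1) for every nonnegative, nondecreasing, left-continuous age penalty, some deterministic schedule is optimal, and it is obtained from equally spaced epochs by a monotone change of time that commutes with shifts by the decision period;
2) if decisions are periodic and their rate is an integer multiple of the arrival rate, equal spacing with a suitable offset is optimal, and for exponential service this offset and the minimum average AuD have closed forms;
3) for periodic decisions, exponential service and every other ratio of the two rates, no equally spaced schedule minimizes the average AuD.
An example shows that log-concavity cannot be dropped from the first result.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} Internet of Things (IoT) applications act on remote measurements only at certain instants. A controller, for instance, may read its input once per cycle, and the state of that input between two readings has no effect. The age of information (AoI) \cite{Kaul} is the age of the newest measurement held by the receiver. Dong, Chen, Liu, Fan and Letaief \cite{Dong} sampled it at the decision epochs and called the result the \emph{age upon decisions} (AuD). They asked whether random or deterministic timing gives the smaller AuD in an FCFS queue.

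For Poisson decisions, they expressed the average AuD through moments of the queue. A numerical search over four families of renewal processes then pointed to periodic arrivals when service is exponential. For periodic decisions and exponential service, they analyzed equally spaced arrivals in two cases: a decision rate equal to an integer multiple of the arrival rate, with zero offset, and equal rates, with an offset found by iteration.

\subsection{Motivations}
These results compare given schedules, and they leave three questions open.
\begin{itemize}
\item A sensor that knows the decision clock may send in bursts, skip cycles or randomize. Can this improve on equal spacing with the best offset?
\item What should the sensor do when the two rates are in a fractional or irrational ratio?
\item How far do the answers depend on exponential service and on a linear cost of age?
\end{itemize}

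The usual convexity argument for regular arrivals does not settle them. An update generated $X$ seconds after a predecessor with system time $T$ contributes $X^2/2+X(T-X)^+$ to the area under the age curve, apart from its own service. This expression is concave in $X$ for $X<T$. Periodic decisions add a cost that oscillates with the arrival epoch.

\subsection{Main Contributions}
We assume that the sensor has no feedback, that the queue is stable, and that the service times are i.i.d. with finite variance and a continuous log-concave distribution function.
\begin{itemize}
\item \emph{Optimal structure:} For any decision process with a periodic mean measure and any nonnegative, nondecreasing, left-continuous penalty, a deterministic schedule of a specific form is optimal among all schedules with the same rate (Theorem~\ref{thm:main}). With Poisson decisions, it follows that equal spacing minimizes all these penalties at once (Corollary~\ref{cor:poisson}). This can fail without log-concavity (Proposition~\ref{prop:counter}).
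\item \emph{Exact minimum:} For periodic decisions whose rate is an integer multiple of the arrival rate, we determine the minimum average AuD over all schedules. It is explicit for exponential service (Theorem~\ref{thm:integer}). We also correct the offset formula of \cite[Theorem~3]{Dong}.
\item \emph{A converse:} For exponential service and periodic decisions, equal spacing can minimize the average AuD only when that ratio is an integer (Theorem~\ref{thm:converse}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} states the main theorem and applies it to Poisson decisions. Section~\ref{sec:periodic} treats periodic decisions, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}
The time-average AoI of FCFS queues was analyzed in \cite{Kaul,Inoue}. The closest optimality theorem known to us is due to Talak, Karaman and Modiano \cite[Theorem~2]{Talak}: with exponential service, periodic arrivals minimize the time-average AoI among renewal processes of the same rate. Corollary~\ref{cor:poisson} removes the renewal restriction, enlarges the class of service laws, and compares entire age distributions. Champati \emph{et al.} \cite{Champati} optimized age violation probabilities within the class of periodic sources. In a different feedback-free model, Wegener and Jorswieck \cite{Wegener} showed that a constant blocklength need not be optimal.

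After \cite{Dong}, AuD was studied for Poisson arrivals with several service laws \cite{Bao} and for bufferless systems \cite{Chen}. The same quantity is also known as query AoI \cite{Chiariotti}. Ildiz \emph{et al.} \cite{Ildiz} minimized it under periodic queries, extending the sampling problem of \cite{Sun}. Their controller observes deliveries, and their solution assumes that the query period exceeds four times the largest delay. In our model the sensor observes nothing, and a backlog can persist over many decision periods.

Several ideas in our proof come from other fields. Hull functions are borrowed from Aubry--Mather theory \cite{Aubry,Mather}. Regular sequences play a similar role in the open-loop control of queues with multimodular costs \cite{Hajek,Altman}. Lemma~\ref{lem:order} is a known closure property of the reversed hazard rate order \cite{Shaked}. Inequality \eqref{eq:key} has the form of the condition for interval dominance given by Quah and Strulovici \cite{Quah}. The new step is to show that the age cost satisfies this inequality, and continues to do so after all later arrival epochs have been optimized.

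\section{System Model}\label{sec:model}
Update $k\ge1$ is generated at time $t_k$, where $0\le t_1\le t_2\le\cdots$. It needs service time $S_k$ and reaches the monitor at
\[
D_k=\max(D_{k-1},t_k)+S_k ,\qquad t_0=D_0=0 .
\]
The age at time $\tau\in[D_k,D_{k+1})$ is $\Delta(\tau)=\tau-t_k$. Decisions are taken at epochs $\tau_j>0$, and $\Delta(\tau_j)$ is the AuD of decision $j$. We fix an arrival rate $\lambda$, write $\omega=1/\lambda$, and make the following assumptions.
\begin{itemize}
\item[A1] The $S_k\ge0$ are i.i.d., with mean $1/\mu<\omega$ and finite variance. Their distribution function $G$ is continuous, and $\log G$ is concave on $\{G>0\}$.
\item[A2] The decision process is independent of the pair of arrival and service sequences. Its mean measure is the restriction to $(0,\infty)$ of a measure $M$ on $\R$ with a period $p>0$. The decision rate $\nu=M((0,p])/p$ is positive and finite.
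\item[A3] The schedule $t=(t_k)$ is independent of $(S_k)$, and $t_k/k\to\omega$ almost surely. Such schedules are called \emph{admissible}.
\end{itemize}

The condition on $G$ holds if the density is log-concave, and also if the density is nonincreasing to the right of the left end of its support. Hence A1 allows exponential, shifted exponential, uniform, gamma, Weibull, hyperexponential and finite-variance Pareto service. Poisson decisions satisfy A2 for every $p$. \emph{Periodic decisions} are the epochs $\tau_j=j/\nu$, and they satisfy A2 with $p=1/\nu$. Since these epochs are deterministic, a schedule may use them in any way. Assumption A3 requires neither stationarity nor independent inter-arrival times.

\begin{definition}
A \emph{penalty} is a nondecreasing, left-continuous function $\varphi:[0,\infty)\to[0,\infty)$. The average penalty of a schedule is
\begin{equation}\label{eq:def}
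\AuD_\varphi(t)=\liminf_{H\to\infty}\frac1{\nu H}\E\sum_{\tau_j\le H}\varphi(\Delta(\tau_j))
=\liminf_{H\to\infty}\frac1{\nu H}\int_{(0,H]}\E\varphi(\Delta(\tau))\,M(\mathrm{d}\tau).
\end{equation}
For $\varphi(u)=u$, this is the \emph{average AuD}, written $\AuD(t)$.
\end{definition}

The penalty $\varphi(u)=\ind\{u>u_0\}$ gives the fraction of decisions based on data older than $u_0$.

A schedule is \emph{equally spaced} with offset $\delta\in[0,\omega)$ if $t_k=k\omega-\delta$ for $k\ge1$. The stationary system time of the resulting $D/G/1$ queue is distributed as
\begin{equation}\label{eq:T}
T=\sup_{i\ge0}\,(S_1+\cdots+S_{i+1}-i\omega),
\end{equation}
and $\E T<\infty$ under A1 \cite[Ch.~X]{Asmussen}. For exponential service, $T$ is exponential with rate
\[
\theta=\mu(1-\rho_1),\qquad\text{where }\rho_1\in(0,1)\text{ solves }\rho_1=e^{-\mu(1-\rho_1)\omega},
\]
and an update has to wait with probability $\rho_1$ \cite[Proposition~1]{Dong}.

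\section{Minimum AuD with General Decisions}\label{sec:general}

\subsection{AuD-Optimal Arrivals}
\begin{definition}
A \emph{hull function} is a nondecreasing map $f:\R\to\R$ such that $f(y+p)=f(y)+p$ for all $y$.
\end{definition}

Since $f(y+d)-f(y)$ lies between $p\lfloor d/p\rfloor$ and $p\lceil d/p\rceil$, every hull function satisfies
\begin{equation}\label{eq:hull}
|f(y+d)-f(y)-d|\le p\qquad(y,d\in\R).
\end{equation}

\begin{theorem}\label{thm:main}
Assume A1 and A2, and let $\varphi$ be a penalty. There is a hull function $f$ with $f(0)\le0<f(\omega)$ such that the deterministic schedule
\[
t_k^*=f(k\omega),\qquad k\ge1,
\]
satisfies $\AuD_\varphi(t^*)\le\AuD_\varphi(t)$ for every admissible schedule $t$. For $t^*$, the lower limit in \eqref{eq:def} is a limit, possibly infinite.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The theorem has three immediate consequences.
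\begin{itemize}
\item[i)] Whatever the ratio $\omega/p$, the optimal schedule $t^*$ stays within one period $p$ of an equally spaced sequence.
\item[ii)] If $r\omega=sp$ for positive integers $r$ and $s$, then $t^*_{k+r}=t^*_k+sp$. The search over all admissible processes reduces to a search over $r$ real numbers.
\item[iii)] If $\omega$ is an integer multiple of $p$, an equally spaced schedule is optimal.
\end{itemize}

The proof rests on the following observation. Suppose that the earlier updates are postponed. Under A1, the effect on the queue is the same in law as blocking the server until an independent random time. If the blocking ends before the next update arrives, it has no effect. If it does not, a small delay of that update changes no departure time and gives it a newer time stamp. Later past arrivals therefore favor later future arrivals, and this monotonicity produces the hull function.

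\subsection{Poisson Decisions}
We first evaluate equally spaced schedules. For $d\in[0,\omega)$, let $\lceil T\rceil_d$ be the smallest point of $d+\omega\Z$ that is at least $T$.

\begin{proposition}\label{prop:equal}
Assume A1. For an equally spaced schedule and any penalty, $\E\varphi(\Delta(t_k+d))$ is at most $\E\varphi(\lceil T\rceil_d)$ and converges to it as $k\to\infty$.
\end{proposition}
\begin{IEEEproof}
For $0\le i<k$, the age at time $t_k+d$ exceeds $d+i\omega$ exactly when $D_{k-i}-t_{k-i}>d+i\omega$. It never exceeds $d+k\omega$. The system time $D_l-t_l$ has the law of the supremum in \eqref{eq:T} restricted to $i<l$. It is thus stochastically smaller than $T$, and it converges to $T$ in total variation. The same two relations then hold between $\Delta(t_k+d)$ and $\lceil T\rceil_d$. The first gives the upper bound. The second, applied to truncations of $\varphi$, gives convergence.
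\end{IEEEproof}

\begin{corollary}\label{cor:poisson}
Assume A1 and A2 with $M(\mathrm{d}\tau)=\nu\dd\tau$, as for Poisson decisions. For every penalty and every admissible schedule,
\[
\AuD_\varphi(t)\ge\lambda\int_0^{1/\lambda}\E\varphi(T+u)\dd u ,
\]
with equality for all equally spaced schedules. In particular, the minimum average AuD is $1/(2\lambda)+\E T$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} with $p=\omega$ shows that some equally spaced schedule is optimal. If $d$ is uniform on $[0,\omega)$, then $\lceil T\rceil_d-T$ is uniform on $[0,\omega)$ and independent of $T$. Proposition~\ref{prop:equal} and Fatou's lemma now give the stated value for every offset.
\end{IEEEproof}

Equal spacing therefore minimizes the age violation probability at every threshold. Some condition on the shape of $G$ is needed, even for the mean and even within the class of renewal processes.

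\begin{proposition}\label{prop:counter}
There are a rate $\lambda$ and a continuous, bounded service distribution with mean less than $1/\lambda$ for which the following holds. Under Poisson decisions, some renewal schedule of rate $\lambda$ has a strictly smaller average AuD than every equally spaced schedule of rate $\lambda$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

\section{Minimum AuD with Periodic Decisions}\label{sec:periodic}
In this section $\tau_j=jp$ with $p=1/\nu$, and the penalty is linear. Suppose first that $p=rq$ and $\omega=sq$, with coprime positive integers $r,s$. Under equal spacing, the time from the latest arrival to a decision cycles through the $s$ points of $\delta+q\Z$ in $[0,\omega)$. We may therefore take $\delta\in[0,q)$. The corresponding $s$ values of $\lceil T\rceil_d$ are the first $s$ points of $\delta+q\Z$ that are at least $T$. By Proposition~\ref{prop:equal},
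\begin{equation}\label{eq:offset}
\AuD=\frac{\omega-q}{2}+\delta+q\sum_{n\ge0}\Pr\{T>\delta+nq\}.
\end{equation}
For exponential service, the last term is $qe^{-\theta\delta}/(1-e^{-\theta q})$. The right side is then strictly convex in $\delta$, and its minimizer is given by
\begin{equation}\label{eq:delta}
e^{-\theta\delta}=\frac{1-e^{-\theta q}}{\theta q}.
\end{equation}
This minimizer lies in $(0,q/2)$, because $e^{-x/2}<(1-e^{-x})/x<1$ for $x>0$.

\subsection{Integer Rate Ratios}
\begin{theorem}\label{thm:integer}
Assume A1, and let decisions be periodic with $\nu=m_0\lambda$ for a positive integer $m_0$. The minimum average AuD over all admissible schedules is
\[
\AuD^*=\frac{m_0-1}{2\nu}+\min_{0\le\delta<1/\nu}\Big(\delta+\frac1\nu\sum_{n\ge0}\Pr\Big\{T>\delta+\frac n\nu\Big\}\Big).
\]
It is attained by equal spacing with a minimizing offset $\delta^*$. For exponential service,
\begin{equation}\label{eq:closed}
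\delta^*=\frac1\theta\ln\frac{\theta}{\nu(1-e^{-\theta/\nu})},\qquad
\AuD^*=\frac{m_0-1}{2\nu}+\frac1\theta+\delta^* .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $\omega=m_0p$, the optimal schedule of Theorem~\ref{thm:main} is equally spaced. Apply \eqref{eq:offset} and \eqref{eq:delta} with $q=p$.
\end{IEEEproof}

Consider exponential service. Since $\delta^*<1/(2\nu)$, the minimum in \eqref{eq:closed} is strictly below $1/(2\lambda)+1/\theta$. By Corollary~\ref{cor:poisson}, the latter is the best value that any admissible schedule achieves with Poisson decisions. For $m_0=1$, \eqref{eq:closed} becomes
\[
\delta^*=\frac{\ln(\mu/\lambda)}{\mu(1-\rho_1)},\qquad
\AuD^*=\frac{1+\ln(\mu/\lambda)}{\mu(1-\rho_1)} .
\]

At $\delta=0$, \eqref{eq:offset} agrees with \cite[Theorem~2]{Dong}. For $m_0=1$ it gives $\delta+e^{-\theta\delta}/(\lambda(1-\rho_1))$, which differs from \cite[Theorem~3]{Dong}. The proof there multiplies the mean number of decisions in an inter-departure time by the mean age at the first decision epoch after its start. With a nonzero offset these two quantities are dependent, so their expectations cannot be separated.

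\subsection{Non-Integer Rate Ratios}
\begin{theorem}\label{thm:converse}
Let service be exponential with $\mu>\lambda$, and let decisions be periodic with rate $\nu$. Some equally spaced schedule minimizes the average AuD over all admissible schedules if and only if $\nu/\lambda$ is an integer.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

For example, suppose that the sensor sends two updates per decision through an exponential server. By Theorem~\ref{thm:main}, it is optimal to repeat one pair of epochs in every period. By Theorem~\ref{thm:converse}, the two alternating gaps must be unequal.

\subsection{Numerical Results}
Table~\ref{tab:values} evaluates the closed forms for exponential service with $\mu=2$ and $\lambda=1$, so that $\rho_1\approx0.2032$ and $\theta\approx1.5936$. The gain from the offset is largest at $m_0=1$. In that case the expression in \cite[Theorem~3]{Dong} would give $1.085$ at $\delta^*$, whereas the correct value is $1.062$.

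\begin{table}[h]
\centering
\caption{Average AuD for exponential service with $\mu=2$ and $\lambda=1$}\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$m_0$ & $\delta^*$ & Periodic decisions, minimum & Periodic decisions, zero offset & Poisson decisions, minimum\\
\midrule
1 & 0.435 & 1.062 & 1.255 & 1.128\\
2 & 0.233 & 1.111 & 1.160 & 1.128\\
4 & 0.121 & 1.123 & 1.136 & 1.128\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
Under A1 and A2, a sensor without feedback can minimize any age penalty with a deterministic schedule described by a single hull function. Equal spacing is optimal for Poisson decisions, and for periodic decisions at integer rate ratios. For exponential service and the linear penalty, it is not optimal at any other ratio. In those cases we have determined the form of an optimal schedule but not a closed expression for its hull function. We have also not addressed uniqueness.

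\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In Steps 1--4, $w:\R\to[0,\infty)$ is a fixed nonincreasing $C^1$ function that is constant near $-\infty$ and zero near $+\infty$. It represents the value of data of a given age. In these steps we also assume that $M$ has a continuous density $m$. Step~5 treats general $M$ and $\varphi$. We write $u\vee v=\max(u,v)$.

\subsection*{1) Rewards}
We allow deterministic real sequences $t$ that need not be ordered, indexed by $k\ge1$ or by $k\in\Z$. Define
\begin{equation}\label{eq:reward}
D_k=\sup_{j\le k}\,(t_j+S_j+\cdots+S_k),\qquad
R_k(t)=\E\int_{[D_k,D_{k+1})}w(\tau-t_k)\,M(\mathrm{d}\tau).
\end{equation}
For a schedule, the $D_k$ with $k\ge1$ are its departure times. The integral lies in $[0,K]$, where
\[
K=\sup_a\int_{[a,\infty)}w(\tau-a)\,M(\mathrm{d}\tau)<\infty .
\]
It is Lipschitz in each of $t_k$, $D_k$ and $D_{k+1}$, with constant $\|w\|_\infty\|m\|_\infty$. Put $L=3\|w\|_\infty\|m\|_\infty$ and
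\[
e(N,B)=\Pr\{S_1+\cdots+S_i>i\omega-B\text{ for some }i>N\}.
\]
By the strong law of large numbers, $e(N,B)\to0$ when $N\to\infty$ and $B/N\to0$.

\begin{lemma}\label{lem:local}
Let $t$ and $\tilde t$ be defined at the indices $k-N,\dots,k+1$. Suppose that $t_{k-i}\le t_k-i\omega+B$ for every $i\ge0$ for which $t_{k-i}$ is defined, and likewise for $\tilde t$. Then
\[
|R_k(t)-R_k(\tilde t)|\le L\max_{k-N\le j\le k+1}|t_j-\tilde t_j|+Ke(N,B).
\]
\end{lemma}
\begin{IEEEproof}
Use the same service times for both sequences. Outside an event of probability $e(N,B)$, we have $S_{k-i}+\cdots+S_{k-1}\le i\omega-B$ for all $i>N$. The terms with $j<k-N$ in the suprema for $D_k$ and $D_{k+1}$ are then at most the term with $j=k$. So each of $t_k,D_k,D_{k+1}$ differs between the two sequences by at most the stated maximum. On the exceptional event, the two integrals differ by at most $K$.
\end{IEEEproof}

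For a hull function $f$, let
\[
\mathcal R(f)=\frac1p\int_0^pR_0\big((f(y+k\omega))_{k\in\Z}\big)\dd y,\qquad \mathcal R^*=\sup_f\mathcal R(f).
\]
The departure times involved are finite by \eqref{eq:hull}, and the integrand has period $p$. By Lemma~\ref{lem:local} with $B=p$ and bounded convergence, $\mathcal R$ is continuous along pointwise convergent sequences of hull functions. Steps 2--4 prove that
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^nR_k(t)\le\mathcal R^*
\quad\text{for every deterministic admissible }t .
\end{equation}

\subsection*{2) A discounted problem}
A \emph{state} $x=(a,F,y)$ records the time stamp $a$ of the latest update, the distribution function $F$ of its departure time $D$, and its nominal epoch $y$. The \emph{empty state} $o_y$ has $a=D=-\infty$ and $F\equiv1$. Choosing the next epoch $z\in\R$ leads to the state
\[
x\cdot z=(z,F^+,y+\omega),
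\]
where $F^+$ is the distribution function of $D^+=(D\vee z)+S$ and $S$ is an independent service time. For a vector $t$, we write $x\cdot t$ for the result of successive choices. We consider only states reachable from empty states. For these, $F$ is continuous and $D\ge a$.

Fix $\varepsilon>0$ and $\gamma\in(0,1)$, and let $\psi(u)=\sqrt{1+u^2}$. Define
\begin{align*}
c(x,z)&=K+\E\Big[\varepsilon\psi(D^+-y-\omega)-\int_D^{D^+}w(\tau-a)m(\tau)\dd\tau\Big],\\
J_n(x;t)&=\sum_{k=1}^n\gamma^{k-1}c\big(x\cdot(t_1,\dots,t_{k-1}),t_k\big).
\end{align*}
The integral is zero for an empty state. The term with $\psi$ serves to enforce the arrival rate. Note that $c\ge0$.

Let $V^0=0$ and $V^i(x)=\min_{t\in\R^i}J_i(x;t)$. For $j\ge1$ and $t\in\R^j$, put
\[
Q^i(x;t)=J_j(x;t)+\gamma^jV^i(x\cdot t)=\min_{v\in\R^i}J_{j+i}(x;t,v).
\]
These minima are attained, for the following reasons. First, $c(x,z)\ge\varepsilon(z-y-\omega)$. Second, for an empty state $c(x,z)\to\infty$ also as $z\to-\infty$. Third, raising an epoch to the level of its predecessor changes no departure time and does not increase the cost. The same facts show that, for $t$ in a bounded set, the minimum over $v$ may be restricted to a fixed compact set. They also show that $z\mapsto Q^i(x;z)$ has a largest minimizer.

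We next differentiate $J_n$ in $t_1$. Here $t_0=a$, $D_0\sim F$, and $D_k=(D_{k-1}\vee t_k)+S_k$. Ties $D_{k-1}=t_k$ have probability zero. Apart from ties, $\partial D_k/\partial t_1=\ind\{D_0<t_1\}\chi_k$, where $\chi_k=\ind\{t_l<D_{l-1}\text{ for }2\le l\le k\}$. By dominated convergence,
\begin{equation}\label{eq:deriv}
\partial_1J_n(x;t)=\E\Big[\ind\{D_0<t_1\}\sum_{k=1}^n\gamma^{k-1}\chi_kZ_k\Big]
-\gamma\ind\{n\ge2\}\,\E\int_{D_1}^{D_2}|w'(\tau-t_1)|m(\tau)\dd\tau,
\end{equation}
where
\[
Z_k=\varepsilon\psi'(D_k-y-k\omega)-w(D_k-t_{k-1})m(D_k)+\gamma\ind\{k<n\}w(D_k-t_k)m(D_k).
\]
This derivative is continuous in $t$, again by dominated convergence. Its absolute value is at most $(\varepsilon+L)/(1-\gamma)$.

On $\{D_0<t_1\}$, the times $D_1,\dots,D_n$ do not depend on $D_0$. Hence \eqref{eq:deriv} has the form
\begin{equation}\label{eq:split}
\partial_1J_n(x;t)=F(t_1)A(a,y,t)-\E\,\beta(D_0\vee t_1,t).
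\end{equation}
The function $\beta\ge0$ does not depend on $x$. The function $A$ does not depend on $F$. It is nonincreasing in $a$ and in $y$, because $w$ is nonincreasing and $\psi$ is convex.

We shall use Danskin's theorem \cite{Danskin} in the following form. If $J(u,v)$ and $\partial J/\partial u$ are continuous and $v$ ranges over a compact set, then $\min_vJ(u,v)$ has a right derivative in $u$. This derivative equals the least value of $\partial J/\partial u$ over the minimizers. In particular, $Q^i(x;t)$ has a right derivative in $t_1$, which we denote by $\partial^+Q^i(x;t)$.

\subsection*{3) Monotonicity of the optimal choice}
For states $x=(a,F,y)$ and $x'=(a',F',y')$, write $x\preceq x'$ if $a\le a'$, $y\le y'$, and $F'=\alpha F$ for some nondecreasing, right-continuous $\alpha:\R\to[0,1]$. We call $\alpha$ a \emph{multiplier}. It is the distribution function of a variable $U\in[-\infty,\infty)$. If $U$ is independent of $D\sim F$, then $D\vee U\sim F'$.

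\begin{lemma}\label{lem:order}
If $x\preceq x'$ and $z\le z'$, then $x\cdot z\preceq x'\cdot z'$.
\end{lemma}
\begin{IEEEproof}
The next services start at $C=D\vee z$ and at $C\vee(U\vee z')$, respectively. Put $P(v)=\E G(v-C)$ and $P_u(v)=\E G(v-(C\vee u))$. We claim that
\[
P_u(v)P(v')\le P(v)P_u(v')\qquad\text{for }v<v'.
\]
Assume $P_u(v)>0$, since otherwise the claim is trivial. Let $\ell(c)=G(v-c)/G(v'-c)$, with $0/0=0$. By log-concavity, $\ell$ is nonincreasing. Therefore $\ell_0:=P_u(v)/P_u(v')\le\ell(u)$. It follows that
\[
G(v-c)-\ell_0G(v'-c)=G(v'-c)(\ell(c)-\ell_0)
\]
is nonincreasing in $c$ on $(-\infty,u]$. Thus $P(v)-\ell_0P(v')\ge P_u(v)-\ell_0P_u(v')=0$, which is the claim.

Now average over $u=U\vee z'$. The ratio $F'^+/F^+$ is nondecreasing on $\{F^+>0\}$, and it is at most one. Extending it by zero and taking its right-continuous version gives a multiplier.
\end{IEEEproof}

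\begin{lemma}\label{lem:key}
Let $x\preceq x'$ with multiplier $\alpha$. For all $i\ge0$, $j\ge1$ and $t\in\R^j$,
\begin{equation}\label{eq:key}
\partial^+Q^i(x';t)\le\alpha(t_1)\,\partial^+Q^i(x;t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use induction on $i$, for all $j$ and all ordered pairs of states at once. For $i=0$, use \eqref{eq:split}. We have $F'(t_1)A(a',y',t)\le\alpha(t_1)F(t_1)A(a,y,t)$. Keeping only the event $\{U\le t_1\}$ gives
\[
\E\,\beta(D_0\vee U\vee t_1,t)\ge\alpha(t_1)\,\E\,\beta(D_0\vee t_1,t).
\]
Together these prove \eqref{eq:key} for $i=0$.

Suppose that \eqref{eq:key} holds for $i$. The functions $Q^i(x;\cdot)$ of one variable are Lipschitz. Integrating the case $j=1$ gives, for $x\preceq x'$ and $z_1\le z_2$,
\begin{equation}\label{eq:int}
Q^i(x';z_2)-Q^i(x';z_1)\le\E\big[\big(Q^i(x;z_2)-Q^i(x;z_1\vee U)\big)\ind\{U\le z_2\}\big].
\end{equation}
This has two consequences.
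\begin{itemize}
\item[(a)] If $z_2$ minimizes $Q^i(x;\cdot)$, the right side is at most zero for every $z_1\le z_2$. So the largest minimizer for $x'$ is at least every minimizer for $x$.
\item[(b)] If $z_1$ minimizes $Q^i(x;\cdot)$, the right side is at most $Q^i(x;z_2)-Q^i(x;z_1)$.
\end{itemize}

Now fix $t\in\R^j$. By definition,
\[
Q^{i+1}(x;t)=\min_zQ^i(x;t,z),\qquad Q^i(x;t,z)=J_j(x;t)+\gamma^jQ^i(x\cdot t;z).
\]
The right derivative of a minimum is at most that of any function attaining it. Danskin's theorem supplies a minimizer $(z,v)\in\R\times\R^i$ of $J_{j+1+i}(x;t,\cdot)$ for which equality holds. Hence
\begin{equation}\label{eq:dan}
\partial^+Q^{i+1}(x;t)=\partial_1J_{j+1+i}(x;t,z,v)\ge\partial^+Q^i(x;t,z).
\end{equation}
This $z$ minimizes $Q^i(x\cdot t;\cdot)$. Let $z'$ be the largest minimizer of $Q^i(x'\cdot t;\cdot)$. Lemma~\ref{lem:order} gives $x\cdot t\preceq x'\cdot t$, so $z'\ge z$ by (a).

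Let $t^\eta$ be $t$ with its first coordinate increased by $\eta>0$. Lemma~\ref{lem:order} also gives $x\cdot t\preceq x\cdot t^\eta$. Applying (b) to this pair yields
\[
Q^i(x;t^\eta,z')-Q^i(x;t^\eta,z)\le Q^i(x;t,z')-Q^i(x;t,z).
\]
Rearranging, dividing by $\eta$ and letting $\eta\downarrow0$, we get $\partial^+Q^i(x;t,z')\le\partial^+Q^i(x;t,z)$. Therefore
\[
\partial^+Q^{i+1}(x';t)\le\partial^+Q^i(x';t,z')\le\alpha(t_1)\partial^+Q^i(x;t,z')
\le\alpha(t_1)\partial^+Q^i(x;t,z)\le\alpha(t_1)\partial^+Q^{i+1}(x;t).
\]
The second inequality is the induction hypothesis with $j+1$ coordinates, and the last is \eqref{eq:dan}.
\end{IEEEproof}

We now let $i\to\infty$. Since $c\ge0$, $V^i$ increases to a limit $V$. The limit is finite, because the stage costs of the nominal epochs $t_k=y+k\omega$ grow at most linearly. The functions $Q^i(x;\cdot)$ have a common Lipschitz constant, so they converge locally uniformly to
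\[
Q(x;z)=c(x,z)+\gamma V(x\cdot z).
\]
Each of them has a minimizer in the compact set $\{z\ge a:c(x,z)\le V(x)\}$. Hence $V(x)=\min_zQ(x;z)$. Let $\zeta(x)$ be the largest minimizer. Inequality \eqref{eq:int} passes to the limit, and (a) gives
\begin{equation}\label{eq:mono}
x\preceq x'\quad\Longrightarrow\quad\zeta(x)\le\zeta(x').
\end{equation}
Shifting $a$, $D$ and $y$ by $p$ shifts $\zeta$ by $p$, because $m$ is periodic. Since $V\ge0$, iterating the identity $V(x)=Q(x;\zeta(x))$ shows that the rule $\zeta$ has total discounted cost at most $V(x)$. Every sequence has cost at least $V(x)$, so $\zeta$ is optimal.

\subsection*{4) Proof of \eqref{eq:goal}}
\emph{Hull functions from the optimal rule.}
Let $t(b)$ be the sequence generated by $\zeta$ from $o_b$, and define
\[
f_k(y)=t_k(y-k\omega),\qquad k\ge1 .
\]
By \eqref{eq:mono} and Lemma~\ref{lem:order}, ordered initial states generate ordered sequences. Together with the shift property, this makes each $f_k$ a hull function. The state reached from $o_b$ after one step dominates $o_{b+\omega}$, with its own distribution function as multiplier. Thus $t_{k+1}(b)\ge t_k(b+\omega)$, which means that
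\begin{equation}\label{eq:increasing}
f_1\le f_2\le f_3\le\cdots .
\end{equation}
From \eqref{eq:hull} and \eqref{eq:increasing}, for $0\le i<k$,
\begin{equation}\label{eq:past}
t_{k-i}(b)\le f_k(b+(k-i)\omega)\le t_k(b)-i\omega+p .
\end{equation}

For the sequence $t(b)$, let $\bar R_k$, $\Psi_k$ and $\sigma_k$ be the averages over $b\in[0,p]$ of
\[
R_k(t(b)),\qquad \E\psi(D_k-b-k\omega),\qquad t_k(b)-b-k\omega,
\]
respectively. Then $\sigma_k$ is the mean of the periodic function $f_k(y)-y$, so it is nondecreasing in $k$. By \eqref{eq:past}, $t_k(b)\le\E D_k\le t_k(b)+p+\E T$. Therefore
\begin{equation}\label{eq:sigma}
|\sigma_k|\le\Psi_k+p+\E T .
\end{equation}

For $k>N$, compare $t(b)$ with $(f_k(b+j\omega))_{j\in\Z}$ by means of Lemma~\ref{lem:local}, taking $B=p$. By \eqref{eq:increasing}, the absolute difference of their $j$th terms has average $|\sigma_j-\sigma_k|$ over $b$. Bounding the maximum by the sum gives
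\begin{equation}\label{eq:compare}
\bar R_k\le\mathcal R^*+L(N+2)(\sigma_{k+1}-\sigma_{k-N})+Ke(N,p).
\end{equation}

\emph{A competing sequence.}
Let $t$ be deterministic and admissible, and let $R^\circ$ be the left side of \eqref{eq:goal}. For a block length $n$, define
\[
\tilde t_{jn+k}=t_k+p\lfloor jn\omega/p\rfloor,\qquad j\ge0,\quad1\le k\le n .
\]
Then $|\tilde t_l-l\omega|\le B_n$ for all $l$, where $B_n=p+\max_{k\le n}|t_k-k\omega|=o(n)$. Let $N_n=\lceil\sqrt{nB_n}\rceil$. Rewards are unchanged by relabeling indices and by shifting time through multiples of $p$. So Lemma~\ref{lem:local} gives
\[
|R_{jn+k}(\tilde t)-R_k(t)|\le Ke(N_n,2B_n),\qquad N_n<k<n .
\]
Here $N_n/n\to0$ and $e(N_n,2B_n)\to0$. Given $\eta>0$, we can therefore fix $n$ so that every block of $\tilde t$ has mean reward at least $R^\circ-\eta$.

Let $\kappa$ be a random index with $\Pr\{\kappa=k\}=(1-\gamma)\gamma^{k-1}$. The lower limit of the Abel means of a bounded sequence is at least that of its Ces\`aro means. Hence
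\begin{equation}\label{eq:abel}
\liminf_{\gamma\uparrow1}\E R_\kappa(\tilde t)\ge R^\circ-\eta .
\end{equation}
The departure times $\tilde D_k$ of $\tilde t$ satisfy $\E\psi(\tilde D_k-b-k\omega)\le C_0$ for all $k$ and all $b\in[0,p]$, where $C_0=1+p+B_n+\E T$. This constant depends on neither $\varepsilon$ nor $\gamma$.

\emph{Removing the discount.}
Starting from $o_b$, the sequence $t(b)$ costs no more than $\tilde t$. Multiply this inequality by $1-\gamma$ and average over $b$. The reward $R_k$ is collected at stage $k+1$, so we obtain
\begin{equation}\label{eq:opt}
\varepsilon\,\E\Psi_\kappa-\gamma\,\E\bar R_\kappa\le\varepsilon C_0-\gamma\,\E R_\kappa(\tilde t).
\end{equation}
In particular, $\E\Psi_\kappa\le C_0+K/\varepsilon$. By \eqref{eq:sigma}, $\E|\sigma_\kappa|\le C_1$ for a constant $C_1$ independent of $\gamma$.

Fix $N$ and $\varepsilon$, and let $\Gamma>0$. Call $k$ \emph{good} if $k>N$ and $-\Gamma\le\sigma_{k-N}\le\sigma_{k+1}\le\Gamma$. By Markov's inequality,
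\[
\Pr\{\kappa\text{ is not good}\}\le N(1-\gamma)+\frac{C_1}{\Gamma}+\frac{C_1}{\gamma\Gamma}.
\]
Since $\sigma_k$ is nondecreasing, the sum of $\sigma_{k+1}-\sigma_{k-N}$ over all good $k$ is at most $2\Gamma(N+1)$. Each index has probability at most $1-\gamma$. We use \eqref{eq:compare} for good indices and $\bar R_k\le K$ for the others. This gives
\[
\limsup_{\gamma\uparrow1}\E\bar R_\kappa\le\mathcal R^*+Ke(N,p)+\frac{2KC_1}{\Gamma}.
\]
Letting $\Gamma$ and $N$ tend to infinity shows that the left side is at most $\mathcal R^*$. On the other hand, \eqref{eq:abel} and \eqref{eq:opt} show that it is at least $R^\circ-\eta-\varepsilon C_0$. Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ proves \eqref{eq:goal}.

\subsection*{5) General decisions and penalties}
\emph{General $M$.}
The reward $R_k(t)$ is the integral with respect to $M$ of
\[
w(\tau-t_k)\big(\Pr\{D_k\le\tau\}-\Pr\{D_{k+1}\le\tau\}\big).
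\]
This function vanishes outside an interval whose length depends only on $w$. Both distribution functions are convolutions with $G$, so its modulus of continuity depends only on $w$ and $G$. Convolve $M$ with a continuous probability density supported near zero. The result has a continuous periodic density. As the support shrinks, the rewards converge uniformly in $k$ and $t$. Thus \eqref{eq:goal} and the continuity of $\mathcal R$ hold for every $M$ allowed by A2.

\emph{The lower bound.}
Let $\Delta^{f,b}$ be the age under the two-sided schedule $(f(b+k\omega))_{k\in\Z}$. It is well defined, because $D_k$ is monotone in $k$ and $\E D_k\le f(b+k\omega)+p+\E T\to-\infty$ as $k\to-\infty$. Define
\[
a_{\varphi,f}(b)=\frac1{\nu p}\int_{(0,p]}\E\varphi(\Delta^{f,b}(\tau))\,M(\mathrm{d}\tau),\qquad
\mathcal A_\varphi(f)=\frac1\omega\int_0^\omega a_{\varphi,f}(b)\dd b .
\]

Extend $\varphi$ by the value $\varphi(0)$ on the negative axis. Let $\varphi_n(u)=\E\varphi(\min(u-\xi/n,n))$, where $\xi$ has a smooth density supported in $[0,1]$. By left-continuity, $\varphi_n\uparrow\varphi$. The function $w=\varphi_n(\infty)-\varphi_n$ has the properties required in Steps 1--4, and we use it to define the rewards.

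For the sequence $(f(y+k\omega))_{k\in\Z}$, put $\varrho(y,\tau)=w(\tau-f(y))\Pr\{D_0\le\tau<D_1\}$. Then
\[
\varrho(y+p,\tau+p)=\varrho(y,\tau),\qquad \E w(\Delta^{f,b}(\tau))=\sum_{k\in\Z}\varrho(b+k\omega,\tau).
\]
By Tonelli's theorem and periodicity,
\[
\int_0^\omega\!\!\int_{(0,p]}\E w(\Delta^{f,b}(\tau))\,M(\mathrm{d}\tau)\dd b
=\int_\R\int_{(0,p]}\varrho\,M(\mathrm{d}\tau)\dd y
=\int_0^p\!\!\int_\R\varrho\,M(\mathrm{d}\tau)\dd y=p\,\mathcal R(f).
\]
Hence $\mathcal A_{\varphi_n}(f)=\varphi_n(\infty)-(\lambda/\nu)\mathcal R(f)$.

For a deterministic admissible schedule,
\[
\int_{(0,H]}\E w(\Delta(\tau))\,M(\mathrm{d}\tau)\le K+\sum_{k\ge1:\,t_k\le H}R_k(t),
\]
and the sum has $\lambda H+o(H)$ terms. So \eqref{eq:goal} gives
\begin{equation}\label{eq:lower}
\AuD_\varphi(t)\ge\AuD_{\varphi_n}(t)\ge\inf_f\mathcal A_{\varphi_n}(f).
\end{equation}
For a random admissible schedule, condition on the schedule and apply Fatou's lemma. Thus \eqref{eq:lower} holds for it as well.

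\emph{Attainment.}
Let $\Delta^\circ$ be the infimum of $\AuD_\varphi$ over all admissible schedules. If $\Delta^\circ=\infty$, the theorem holds with $f(y)=y$. Assume that $\Delta^\circ<\infty$.

Adding $p$ to $f$ does not change $\mathcal R(f)$, so we may normalize $f(0)\in[0,p]$. By Helly's selection theorem, every sequence of normalized hull functions has a subsequence converging pointwise to a hull function. Each $\mathcal A_{\varphi_n}$ is continuous, so it has a normalized minimizer $f^{(n)}$. Pass to a subsequence along which $f^{(n)}\to f$. For $n\ge l$, \eqref{eq:lower} gives
\[
\mathcal A_{\varphi_l}(f^{(n)})\le\mathcal A_{\varphi_n}(f^{(n)})\le\Delta^\circ .
\]
Letting $n\to\infty$ and then $l\to\infty$ yields $\mathcal A_\varphi(f)\le\Delta^\circ$.

The function $a_{\varphi,f}$ has period $\omega$ and is integrable over one period. Under the two-sided schedule with parameter $b$, the decisions in $(jp,(j+1)p]$ have expected total penalty $\nu p\,a_{\varphi,f}(b-jp)$. Apply Birkhoff's ergodic theorem to the measure-preserving rotation $b\mapsto b-p$ of $\R/\omega\Z$. The limit
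\[
\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}a_{\varphi,f}(b-jp)
\]
exists for almost every $b$, and its mean over $b$ is $\mathcal A_\varphi(f)$. Choose $b$ for which the limit exists and is at most $\Delta^\circ$.

Replace $f$ by $f(b+k_0\omega+\cdot)$, with the integer $k_0$ chosen so that $f(0)\le0<f(\omega)$. Then delete the updates with $k\le0$ and use the initial condition $t_0=D_0=0$. This delays no remaining departure, and the initial time stamp is at least as recent as every deleted one. So the age does not increase at any $\tau>0$. For the resulting admissible schedule $t^*$, the upper limit of the averages in \eqref{eq:def} is at most $\Delta^\circ$. Their lower limit is at least $\Delta^\circ$ by definition. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
With Poisson decisions, the average AuD is the time-average age. For renewal arrivals, it equals
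\begin{equation}\label{eq:renewal}
\E S_k+\frac{\E X_k^2/2+\E[X_kW_k]}{\omega},
\end{equation}
where $X_k=t_k-t_{k-1}$ and $W_k$ is the stationary waiting time \cite{Kaul,Inoue}.

First let $S_k=1$ with probability $3/5$ and $S_k=0$ otherwise, and take $\omega=1/\sqrt2$. Let $X_k=\omega+\eta\xi_k$, where the $\xi_k$ are independent uniform signs and $0\le\eta\le1/20$. Then $W_k=\max_{i\ge0}(Y_i-\eta Z_i)$, where
\[
Y_i=\sum_{l=1}^i(S_{k-l}-\omega),\qquad Z_i=\sum_{l=0}^{i-1}\xi_{k-l}.
\]
For integers $n\ge1$ and $0\le a\le n$,
\[
\Big|a-\frac n{\sqrt2}\Big|=\frac{|2a^2-n^2|}{2(a+n/\sqrt2)}\ge\frac1{4n}.
\]
Hence $|Y_i-Y_j|\ge1/(4|i-j|)$ for $i\ne j$. In particular, $Y$ has a unique maximizer $I$, and $I$ is independent of the signs.

Let $N$ be the last index $i$ with $Y_i+i/20\ge0$. Since $3/5+1/20<\omega$, Hoeffding's inequality shows that $N$ has an exponential tail. The maximizers of $Y$ and of $Y-\eta Z$ all lie in $[0,N]$, and they coincide if $4\eta N^2<1$. In every case, $0\le W_k-(Y_I-\eta Z_I)\le\eta N$. The mean of this difference is therefore $o(\eta^2)$. Consequently,
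\[
\E[X_kW_k]=\omega\,\E Y_I-\eta^2\Pr\{I\ge1\}+o(\eta^2).
\]
Also, $\E X_k^2=\omega^2+\eta^2$ and $\Pr\{I\ge1\}\ge\Pr\{Y_1>0\}=3/5$. So \eqref{eq:renewal} is smaller than its value at $\eta=0$ by at least $\eta^2/(10\omega)+o(\eta^2)$.

Fix $\eta>0$ for which the improvement is strict. Add to each service time an independent variable uniform on $[0,\epsilon]$, which makes $G$ continuous. By dominated convergence, both values of \eqref{eq:renewal} tend to their original values as $\epsilon\downarrow0$. The strict inequality therefore persists for small $\epsilon$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Theorem~\ref{thm:integer} gives sufficiency. Suppose that $\omega/p=\nu/\lambda$ is not an integer, and let $t_k=k\omega-\delta$. The \emph{phase} $d(u)\in(0,p]$ of a time $u$ is its distance to the next point of $p\Z$ strictly after $u$. Since $T$ is exponential with rate $\theta$,
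\begin{equation}\label{eq:h}
h(u):=\E\lfloor\nu(u+T)\rfloor=\lfloor\nu u\rfloor+\frac{e^{-\theta d(u)}}{1-e^{-\theta p}} .
\end{equation}
Let $\mathcal B$ be the length of a busy period of the $D/M/1$ queue. For $d\in(0,p)$ and any $u$ of phase $d$, define
\begin{equation}\label{eq:Lambda}
\Lambda(d)=h(u)-h(u+\omega)+\omega\theta\sum_{n\ge0}\Pr\{\mathcal B>d+np\}.
\end{equation}

\subsection*{1) First variation}
The age $\Delta(\tau)$ is the length of the set of $u\in(0,\tau]$ for which the first update generated at or after $u$ is undelivered at time $\tau$. Summing over decisions, the expected total AuD up to time $t_n$ is
\begin{equation}\label{eq:total}
\sum_{k=1}^n(t_k-t_{k-1})\,\E\lfloor\nu D_k\rfloor-\int_0^{t_n}\lfloor\nu u\rfloor\dd u+O(1).
\end{equation}
This holds for every schedule with $t_k-k\omega$ bounded, because its system times have uniformly exponential tails. Adding equally spaced updates with indices $k\le0$ changes the $k$th summand by $o(1)$ as $k\to\infty$. We may therefore compute with two-sided schedules.

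Let $\mathcal I\subset(0,p)$ be a closed interval, possibly a single point. Put $\iota_k=\ind\{k\ge2,\ d(t_k)\in\mathcal I\}$, and move $t_k$ to $t_k+\eta\iota_k$. For $|\eta|<\omega$, the new schedule is admissible.

Before the perturbation, service $k$ starts at
\[
C_k=t_k+\max_{i\ge0}\,(S_{k-1}+\cdots+S_{k-i}-i\omega).
\]
The maximizer $I_k$ is almost surely unique, and update $k-I_k$ opens the busy period that contains $k$. The gap between the maximum and the next largest term is positive, and its law does not depend on $k$. The perturbation moves $C_k$ by at most $|\eta|$. It moves $C_k$ by exactly $\eta\iota_{k-I_k}$ when that gap exceeds $|\eta|$.

We have $\E\lfloor\nu D_k\rfloor=\E g(C_k)$, where $g(c)=\E\lfloor\nu(c+S)\rfloor$. The function $g$ is Lipschitz and has a bounded second derivative off $p\Z$. There,
\[
g'(c)=\mu\sum_{jp>c}e^{-\mu(jp-c)},
\]
which is $\mu$ times the mean number of decisions during a service that starts at $c$. If $I_k=0$ and $\iota_k=1$, then $C_k$ is bounded away from $p\Z$. Given $I_k\ge1$, the waiting time $C_k-t_k$ is exponential, so $C_k$ is within $|\eta|$ of $p\Z$ with probability $O(|\eta|)$. Hence, uniformly in $k$, the perturbation changes $\E\lfloor\nu D_k\rfloor$ from $h(t_k)$ to
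\[
h(t_k)+\eta\,\E[\iota_{k-I_k}g'(C_k)]+o(\eta).
\]

Update $j$ opens a busy period with probability $1-\rho_1$. Thus, when $\iota_j=1$,
\[
\sum_{k\ge j}\E\big[g'(C_k)\ind\{k-I_k=j\}\big]=\mu(1-\rho_1)\sum_{n\ge0}\Pr\{\mathcal B>d(t_j)+np\}.
\]
Substitute into \eqref{eq:total} and sum $\eta(\iota_k-\iota_{k-1})h(t_k)$ by parts. The boundary term cancels the change in the integral up to $O(1)$, because $h(u)-\lfloor\nu u\rfloor$ is bounded. Busy periods that extend past index $n$ contribute $o(n)$, because $g'$ is bounded and the $I_k$ are identically distributed. So \eqref{eq:total}, divided by $n$, changes by
\[
\frac\eta n\sum_{j=1}^n\iota_j\Lambda(d(t_j))+o(\eta)+o_n(1).
\]
Here $o(\eta)$ is uniform in $n$, and $o_n(1)\to0$ as $n\to\infty$ for fixed $\eta$.

It is therefore enough to find a set $\mathcal I$ that the phases visit with positive frequency, and on which $\Lambda$ has one sign and is bounded away from zero. A small $\eta$ of the opposite sign then strictly reduces the average AuD.

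\subsection*{2) Irrational ratios}
Write $\omega=n_0p+\omega'$ with $n_0$ an integer and $0<\omega'<p$. For $0<d<\omega'$, \eqref{eq:h} gives
\[
h(u)-h(u+\omega)=-n_0-1+e^{-\theta d}\,\frac{1-e^{-\theta(p-\omega')}}{1-e^{-\theta p}} .
\]
This is strictly decreasing in $d$, and the sum in \eqref{eq:Lambda} is nonincreasing. So $\Lambda$ has one sign and is bounded away from zero on some closed interval of positive length. The phases are equidistributed, so they visit this interval with positive frequency.

\subsection*{3) Rational ratios}
Let $p=rq$ and $\omega=sq$, with $r,s$ coprime and $r\ge2$. Put $x=\theta q$. By \eqref{eq:offset} and \eqref{eq:delta}, we need only consider the best offset. It satisfies
\[
e^{-\theta\delta}=\frac{1-e^{-x}}{x},\qquad0<\delta<\frac q2 .
\]
The phases are $\delta+lq$ for $0\le l<r$, each with frequency $1/r$. We show that $\Lambda(\delta)>\Lambda(\delta+q)$, so that at least one of these values is nonzero. Set
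\[
v=e^{-\theta(q-\delta)}=\frac{x}{e^x-1}\in(0,1).
\]
Then $v+x/2=(x/2)\coth(x/2)\ge1$.

Let $P_l=h(u+q)-h(u)$ for $u$ of phase $\delta+lq$, with $l$ read modulo $r$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:diff}
\Lambda(\delta)-\Lambda(\delta+q)\ge\omega\theta\Pr\{\delta<\mathcal B\le\delta+q\}-(P_{1-s}-P_1).
\end{equation}
From \eqref{eq:h},
\[
P_0=1-e^{-\theta\delta}\frac{1-e^{-(r-1)x}}{1-e^{-rx}},\qquad
P_l=e^{-\theta\delta}e^{-(l-1)x}\frac{1-e^{-x}}{1-e^{-rx}}\quad(1\le l<r).
\]
Thus $P_l\le P_1$ for $1\le l<r$. With $a=e^{-x}$ and $b=e^{-(r-1)x}\le a$, we have
\[
\frac{2-a-b}{1-ab}=1+\frac{(1-a)(1-b)}{1-ab}\ge\frac2{1+a}.
\]
Hence $P_0-P_1\le1-2e^{-\theta\delta}/(1+e^{-x})=1-2/(x+2v)$. The last quantity is nonnegative, so in all cases
\begin{equation}\label{eq:Pbound}
P_{1-s}-P_1\le\frac{x+2v-2}{x+2v}.
\end{equation}

A busy period whose first service lasts less than $q\le\omega$ consists of that service alone. Therefore
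\[
\Pr\{\delta<\mathcal B\le\delta+q\}\ge e^{-\mu\delta}\big(1-e^{-\mu(q-\delta)}\big)\ge e^{-\theta\delta}e^{-\mu\rho_1\delta}(1-v).
\]
Since $\rho_1=e^{-\theta\omega}\le e^{-x}$ and $\theta\delta<x/2$, we have $\mu\rho_1\delta=\theta\delta\rho_1/(1-\rho_1)\le v/2$. Using also $\omega\theta\ge x$ and $xe^{-\theta\delta}=x/(x+v)$, we obtain
\begin{equation}\label{eq:Bbound}
\omega\theta\Pr\{\delta<\mathcal B\le\delta+q\}\ge\frac{x(1-v)(1-v/2)}{x+v}.
\end{equation}

Finally,
\[
\frac{4(1-v)}{xv}=\frac{4(e^x-1-x)}{x^2}\ge2+\frac{2x}3>2+\frac x2\ge3-v .
\]
This rearranges to $x(1-v)(1-v/2)>x+2v-2$. So the right side of \eqref{eq:Bbound} exceeds that of \eqref{eq:Pbound}, and the right side of \eqref{eq:diff} is positive. Theorem~\ref{thm:converse} follows.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Kaul}
S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

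\bibitem{Dong}
Y. Dong, Z. Chen, S. Liu, P. Fan, and K. B. Letaief, ``Age-upon-decisions minimizing scheduling in Internet of Things: To be random or to be deterministic?'' arXiv:1910.11869, 2019.

\bibitem{Inoue}
Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' arXiv:1804.06139, 2018.

\bibitem{Talak}
R. Talak, S. Karaman, and E. Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.

\bibitem{Champati}
J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop systems with periodic arrivals,'' arXiv:1910.09949, 2019.

\bibitem{Wegener}
M. Wegener and E. A. Jorswieck, ``Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules,'' arXiv:2608.02231, 2026.

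\bibitem{Bao}
Z. Bao, Y. Dong, Z. Chen, P. Fan, and K. B. Letaief, ``Age-optimal service and decision scheduling in Internet of Things,'' arXiv:2002.11283, 2020.

\bibitem{Chen}
S. Chen, T. Zhang, Z. Chen, Y. Dong, M. Wang, Y. Jia, and T. Q. S. Quek, ``Minimizing age-upon-decisions in bufferless system: Service scheduling and decision interval,'' arXiv:2203.12216, 2022.

\bibitem{Chiariotti}
F. Chiariotti \emph{et al.}, ``Query age of information: Freshness in pull-based communication,'' \emph{IEEE Trans. Commun.}, vol. 70, no. 3, 2022.

\bibitem{Ildiz}
M. E. Ildiz, O. T. Yavascan, E. Uysal, and O. T. Kartal, ``Pull or wait: How to optimize query age of information,'' arXiv:2111.02309, 2021.

\bibitem{Sun}
Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, pp. 7492--7508, 2017.

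\bibitem{Aubry}
S. Aubry and P. Y. Le Daeron, ``The discrete Frenkel--Kontorova model and its extensions I,'' \emph{Physica D}, vol. 8, pp. 381--422, 1983.

\bibitem{Mather}
J. N. Mather, ``Existence of quasi-periodic orbits for twist homeomorphisms of the annulus,'' \emph{Topology}, vol. 21, pp. 457--467, 1982.

\bibitem{Hajek}
B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol. 10, pp. 543--556, 1985.

\bibitem{Altman}
E. Altman, B. Gaujal, and A. Hordijk, \emph{Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity}. Springer, 2003.

\bibitem{Shaked}
M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.

\bibitem{Quah}
J. K.-H. Quah and B. Strulovici, ``Comparative statics, informativeness, and the interval dominance order,'' \emph{Econometrica}, vol. 77, pp. 1949--1992, 2009.

\bibitem{Asmussen}
S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

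\bibitem{Danskin}
J. M. Danskin, ``The theory of max-min, with applications,'' \emph{SIAM J. Appl. Math.}, vol. 14, pp. 641--664, 1966.

\end{thebibliography}
\end{document}
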